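\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The interval varextropy determines the distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A positive differentiable density on $(0,\infty)$ whose varextropy is the same under every double truncation is known to be exponential. In this paper, that characterization is extended to all positive densities with finite interval varextropy, with no smoothness or ageing assumption. The interval varextropy determines the density, except that it does not distinguish $e^{\lambda t}$ from $e^{-\lambda t}$ on a bounded support. Moreover, one truncation point may be confined to an arbitrary finite set whose size is an absolute constant. For the exponential distribution three points suffice and two do not, and a stability theorem with optimal constants holds. Finally, the spacing estimator of the interval varextropy is shown to be uniformly strongly consistent for every density with finite varextropy.
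\end{abstract}

\maketitle

\section{\bf Introduction and Preliminaries}\label{section1}

The uncertainty of a random variable $X$ with density $f$ and distribution function $F$ is often described by the mean and the variance of a function of $f(X)$. \citet{Lad} studied the extropy
\[
J(X)=-\frac12\int f^2(x)\,dx,
\]
a dual of the Shannon entropy. \citet{Vaselabadi} introduced the corresponding variance, the varextropy
\[
V(X)=\frac14\int f^3(x)\,dx-J(X)^2,
\]
together with its residual and past versions. For the doubly truncated variable $(X\mid t_1<X<t_2)$, the extropy was studied by \citet{Buono}. \citet{Zamini} then defined the interval varextropy
\begin{equation}\label{def}
IV(t_1,t_2)=\frac{\int_{t_1}^{t_2}f^3(x)\,dx}{4(F(t_2)-F(t_1))^3}-\frac{\big(\int_{t_1}^{t_2}f^2(x)\,dx\big)^2}{4(F(t_2)-F(t_1))^4}.
\end{equation}
Their characterization theorem (Theorem 3 there) states that if $f$ is positive and differentiable on $(0,\infty)$ and $IV(t_1,t_2)$ is constant over all pairs $t_1<t_2$, then $X$ is exponential. It is deduced from Theorem 4 of \citet{Buono}.

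Related characterizations are known for other measures. \citet{DiCrescenzo} studied distributions with constant residual varentropy. \citet{Kayid} showed that an increasing residual extropy determines the distribution. \citet{Chaudhary} characterized the uniform distribution by its varextropy, and \citet{Goodarzi} characterized the reciprocal distribution by its weighted varextropy. We know of no earlier result that recovers a general distribution from its interval varextropy.

Our main result, Theorem \ref{T1}, does this. It applies to measurable, possibly unbounded densities, and it uses $IV(s,\cdot)$ for only a bounded number of points $s$. The difficulty is that \eqref{def} is a variance. Differentiating it gives a nonlinear equation for $f$ with several roots, and a discontinuous density can switch between these roots on an arbitrary measurable set. We deal with this by placing the truncation points on an algebraic curve and comparing poles on that curve.

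In Section \ref{section2}, we prove Theorem \ref{T1}, find the exact number of truncation points needed in the exponential case, and give sharp bounds which make that case stable. In Section \ref{section3}, we strengthen the consistency theorem of \citet{Zamini} for the spacing estimator. Section \ref{section4} concludes.

\section{\bf Interval Varextropy Measure}\label{section2}

Let $E\subseteq\R$ be an open interval, bounded or not. Let $\mathcal F(E)$ be the class of densities on $E$ which are positive a.e.\ and whose cube is locally integrable on $E$. The last condition says only that \eqref{def} is finite for $t_1,t_2\in E$. Densities equal a.e.\ are identified. We put $IV(t_2,t_1)=IV(t_1,t_2)$, and write $IV_f$ when the density has to be named.

Let $I=f\circ F^{-1}$ be the density-quantile function of \citet{Parzen}. The substitution $u=F(x)$ in \eqref{def} gives
\begin{equation}\label{quant}
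IV(t_1,t_2)=\frac{\Var I(U)}{4(u_2-u_1)^2},\qquad u_i=F(t_i),\quad U\text{ uniform on }(u_1,u_2).
\end{equation}
The following examples will show that our results are sharp in several respects.

\begin{exmp}\label{E1}
If $f(t)\propto e^{\lambda t}$ on $(t_1,t_2)$, then $I$ is affine with slope $\lambda$ on $(u_1,u_2)$. Hence $IV(t_1,t_2)=\lambda^2/48$, whatever the sign of $\lambda$. (This corrects the formula in Example 2.1 of \citet{Zamini}.)
\end{exmp}

\begin{exmp}\label{E2}
Let $f(t)=\lambda e^{-\lambda t}$ on $(0,\infty)$ and $0<s_1<s_2$. Put $g(t)=f(s_1+s_2-t)$ on $(s_1,s_2)$ and $g=f$ elsewhere. An open interval with endpoint $s_1$ or $s_2$ lies inside $(s_1,s_2)$, is disjoint from it, or contains it. Example \ref{E1} applies in the first two cases. In the third, the integrals in \eqref{def} are the same for $g$ as for $f$. So $IV_g(s_i,t)=\lambda^2/48$ for $i=1,2$ and all $t\ne s_i$, although $g$ is not exponential.
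\end{exmp}

\begin{exmp}\label{E3}
Let $f(t)\propto e^{-|t-1|}$ on $(0,\infty)$. Then $I$ has slope $1$ before its peak and slope $-1$ after it. If a proportion $p$ of $(u_1,u_2)$ lies before the peak and $q=1-p$, then
\[
48\,IV(t_1,t_2)=4(p^3+q^3)-3(p^2+q^2)^2=1-12p^2q^2\in[1/4,1].
\]
\end{exmp}

\subsection{\bf Characterization of an Arbitrary Distribution}

In the next theorem, we find all pairs of densities with the same interval varextropy.

\begin{theorem}\label{T1}
Let $f,g\in\mathcal F(E)$, and let $T\subseteq E$ be any set, finite or infinite, with more than $3\cdot6^6$ elements. Then
\begin{equation}\label{hyp}
IV_f(s,t)=IV_g(s,t)\qquad\text{for all }s\in T,\ t\in E\setminus\{s\}
\end{equation}
if and only if either $f=g$, or $E$ is bounded and $f(t)\propto e^{\lambda t}$, $g(t)\propto e^{-\lambda t}$ for some $\lambda\neq0$. In particular, on $E=(0,\infty)$ condition \eqref{hyp} always implies $f=g$.
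\end{theorem}

Positivity cannot be omitted, because the uniform distribution on any measurable set has $IV=0$ wherever $IV$ is defined. By Example \ref{E2}, the theorem fails for two-point sets $T$.

For the proof, we need some notation and two lemmas. For $x=(u,a,b)$ and $x^*=(u^*,a^*,b^*)$ in $\C^3$, put
\[
Q(x)=ub-a^2,\qquad k(x,x^*)=\frac{Q(x-x^*)}{(u-u^*)^4}.
\]
A second copy of $\C^3$ will have coordinates $y=(v,\tilde a,\tilde b)$. In this subsection, $x_f=(F,A,B)$ and $x_g=(G,\tilde A,\tilde B)$ denote arbitrary real primitives of $(f,f^2,f^3)$ and $(g,g^2,g^3)$. Thus $F$ and $G$ are continuous and strictly increasing, and
\[
4\,IV_f(s,t)=k(x_f(s),x_f(t)).
\]
The function $k$ is invariant under translations and under $(u,a,b)\mapsto(\rho u,\rho^2a,\rho^3b)$. We may therefore change the primitives and multiply $g$ by a positive constant, provided that the conclusion $f=g$ is read as $f\propto g$. We call this \emph{normalizing}.

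A \emph{null arc} is an analytic map $x(\tau)=(u,a,b)$, defined on a real interval or a complex disc, with $\dot u\ne0$ and $Q(\dot x)=0$. The last condition means that $db/du=(da/du)^2$.

\begin{lemma}\label{L1}
Let $x(\tau)$ and $y(\tau)$ be null arcs with $k(x(\sigma),x(\tau))=k(y(\sigma),y(\tau))$ for $\sigma\neq\tau$ close together. Put $p=d^2a/du^2$ and $\tilde p=d^2\tilde a/dv^2$. Then $\tilde p=p$ or $\tilde p=-p$. Moreover, either $p$ is constant or $v$ is an affine function of $u$.
\end{lemma}

\begin{proof}
Consider the two points of the arc $x$ with first coordinates $u_0\pm\eta$. Then $4\eta^2k$ is the mean of $(da/du)^2$ minus the squared mean of $da/du$, both over the segment from $u_0-\eta$ to $u_0+\eta$. Taylor expansion at $u_0$ gives
\[
12k=p^2+\eta^2\Big(\frac{p_u^2}{15}+\frac{p\,p_{uu}}5\Big)+O(\eta^4).
\]
For the points $x(\tau\pm\delta)$ we have $u_0=u(\tau)+\ddot u\delta^2/2+O(\delta^4)$ and $\eta=\dot u\delta+O(\delta^3)$. Since $\dot u^2p_{uu}=\ddot p-\dot p\,\ddot u/\dot u$, we obtain
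\begin{equation}\label{diag}
12k\big(x(\tau-\delta),x(\tau+\delta)\big)=p^2+\delta^2\Big(\frac{\dot p^2}{15}+\frac{p\ddot p}5+\frac45\,p\dot p\,\frac{\ddot u}{\dot u}\Big)+O(\delta^4),
\end{equation}
with the right side evaluated at $\tau$. Compare this with the same expansion for $y$. The constant terms give $\tilde p=\pm p$, with a fixed sign by analyticity. The terms in $\delta^2$ then give $p\dot p\,(\ddot u/\dot u-\ddot v/\dot v)=0$. One of these analytic factors vanishes identically, so $p$ or $\dot v/\dot u$ is constant.
\end{proof}

\begin{lemma}\label{L2}
Suppose that \eqref{hyp} holds for four points $s_1,\dots,s_4$ and that $G=\varphi(F)$ on $E$ for a M\"obius map $\varphi$. Then either $f\propto g$, or $f\propto e^{\lambda t}$ and $g\propto e^{-\lambda t}$ for some $\lambda\ne0$.
\end{lemma}

\begin{proof}
If $\varphi$ is affine, then $f\propto g$. Otherwise, as $\varphi$ is real and increasing on $F(E)$, we can normalize so that $G=-1/F$. Then $F$ has a constant sign and $g=f/F^2$.

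We linearize $Q$ by the usual lift of conformal geometry, $\hat x=(1,u,a,b,Q(x))$. We have
\[
Q(x-x^*)=Q(x)+Q(x^*)-ub^*-u^*b+2aa^*=\langle\hat x,\hat x^*\rangle
\]
for a nondegenerate symmetric bilinear form on $\R^5$. Give $\R^5\oplus\R^5$ the form $\langle\cdot,\cdot\rangle\oplus(-\langle\cdot,\cdot\rangle)$, and put
\[
Z(t)=\big(\hat x_f(t),\,F(t)^4\hat x_g(t)\big).
\]
Each $Z(t)$ is isotropic. Since $G(t)-G(s)=(F(t)-F(s))/(F(s)F(t))$, the equality $IV_f(s,t)=IV_g(s,t)$ is equivalent to $Z(s)\perp Z(t)$.

Four of the coordinates of $Z$ are $1,F,-F^3,F^4$. By Descartes' rule, a nonzero combination of $1,u,u^3,u^4$ has at most three zeros of a given sign. Hence the $Z(s_i)$ span a totally isotropic space $\Lambda$ of dimension four, on which these four coordinates are linearly independent. All $Z(t)$ lie in $\Lambda^\perp$, and the nondegenerate plane $\Lambda^\perp/\Lambda$ has at most two isotropic lines. So $Z(E)$ is covered by at most two totally isotropic spaces $\Lambda_j\supseteq\Lambda$, each of dimension at most five.

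On $\Lambda_j$, the coordinates $a,b,Q$ of the first summand span at most one dimension modulo the four coordinates above. Thus, on $\{t:Z(t)\in\Lambda_j\}$, either $A$ is a fixed polynomial in $F$, or
\[
B=r_1A+\pi_1(F),\qquad FB-A^2=r_2A+\pi_2(F)
\]
for some constants $r_i$ and polynomials $\pi_i$. In both cases, $A$ satisfies a monic equation with coefficients in $\R[F]$. Multiplying the equations for the different $j$, we see that $A=a(F)$ on $E$ for a continuous algebraic function $a$. Such a function is analytic outside a finite set.

So finitely many points cut $E$ into open intervals $E'$ on which $a$ is analytic in $u=F(t)$. On $E'$ we have $f=a'(u)$ and $g=a'(u)/u^2$ a.e. Hence $x_f$ and $x_g$ are null arcs in the parameter $u$, and $Z$ is analytic in $u$. By analyticity, $Z(E')$ lies in a single $\Lambda_j$. This space is totally isotropic, so Lemma \ref{L1} applies. Since $v=-1/u$ is not affine, $p$ and $\tilde p$ are constant. Thus $a'(u)=\lambda u+\kappa$, and
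\[
d\tilde a/dv=a'(u)/u^2=-\lambda v+\kappa v^2
\]
is affine in $v$. It follows that $\kappa=0$. Therefore $\lambda\neq0$ and, on $E'$,
\[
f=\lambda F,\qquad A=\tfrac12\lambda F^2+\text{const},\qquad B=\tfrac13\lambda^2F^3+\text{const}.
\]
By the second equality, $Z(E')$ spans five dimensions, so it spans $\Lambda_j$. The third equality is a linear relation between coordinates of $Z$. It therefore holds on all of $\Lambda_j$, and in particular at $Z(s_1)$ and $Z(s_2)$. This gives
\[
\lambda^2=3\,\frac{B(s_2)-B(s_1)}{F(s_2)^3-F(s_1)^3}.
\]
As $\lambda$ has the sign of $F$, it does not depend on $E'$. Hence $F'=\lambda F$ a.e.\ on $E$, so $f\propto e^{\lambda t}$ and $g=f/F^2\propto e^{-\lambda t}$.
\end{proof}

We shall use three standard facts from algebraic geometry.
\begin{enumerate}
\item[(A)] The common zero set in $\C^n$ of any family of polynomials of degree at most $d$ has at most $d^n$ irreducible components. This is a form of B\'ezout's inequality; see \citet[Proposition 2.3]{Heintz}.
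\item[(B)] A finite subset of an irreducible complex variety of positive dimension lies on an irreducible curve in that variety; see \citet[Corollary 1.9]{Charles}.
\item[(C)] Let $u,h$ be meromorphic on a compact connected Riemann surface, with $u$ nonconstant. If $h$ is constant on each of infinitely many fibres of $u$, then $h$ is a rational function of $u$. Indeed, on all but finitely many fibres, $h$ takes as many values as its degree over $\C(u)$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{T1}]
Sufficiency follows from Example \ref{E1}. Assume \eqref{hyp}. It is enough to show that either $f\propto g$, or $f\propto e^{\lambda t}$ and $g\propto e^{-\lambda t}$, since the last two functions are both integrable only when $E$ is bounded.

\smallskip
\emph{Step 1: an algebraic curve through four truncation points.}
For $z=(x,y)$ and $z^*=(x^*,y^*)$ in $\C^6$, put
\[
P(z,z^*)=Q(x-x^*)(v-v^*)^4-Q(y-y^*)(u-u^*)^4.
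\]
This polynomial is symmetric and has degree six in $z$. For $M\subseteq\C^6$, let $M^\circ$ be the set of $z$ with $P(z,z^*)=0$ for all $z^*\in M$. Put
\[
z(t)=(x_f(t),x_g(t)),\qquad S=z(E),\qquad W=S^\circ\cap S^{\circ\circ}.
\]
We have $S\subseteq S^{\circ\circ}$, and $z(T)\subseteq S^\circ$ by \eqref{hyp}. Hence $z(T)\subseteq W$. By (A), $W$ has at most $6^6$ irreducible components. One of them contains $z(s_1),\dots,z(s_4)$ for some $s_1<\dots<s_4$ in $T$. By (B), these points lie on an irreducible curve $C\subseteq W$. By the definition of $W$,
\begin{equation}\label{orth}
P=0\text{ on }C\times C\qquad\text{and}\qquad P=0\text{ on }C\times S.
\end{equation}

Let $\widetilde C$ be the compact Riemann surface of $C$. The six coordinates are meromorphic on $\widetilde C$. Both $u$ and $v$ are nonconstant, because they separate the points $z(s_i)$. Letting two points merge in the first identity of \eqref{orth} gives $Q(dx)\,dv^4=Q(dy)\,du^4$. So $Q(dx)$ and $Q(dy)$ either both vanish identically or neither does. In the first case we call $C$ null. By the second identity,
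\begin{equation}\label{Rt}
R_t:=k(x,x_f(t))=k(y,x_g(t)),\qquad t\in E,
\end{equation}
as meromorphic functions on $\widetilde C$.

\smallskip
\emph{Step 2: the poles of $R_t$.}
Let $U_t=\{u=F(t)\}$ and $V_t=\{v=G(t)\}$. These are nonempty finite subsets of $\widetilde C$. Call $t$ generic if, at each point of $U_t\cup V_t$, all six coordinates are finite, $du$ and $dv$ are nonzero, and, when $C$ is not null, $Q(dx)$ and $Q(dy)$ are nonzero. All but finitely many $t$ are generic.

Let $t$ be generic and $\xi\in U_t\setminus V_t$. The second expression in \eqref{Rt} is finite at $\xi$. Hence, in the local coordinate $h=u-F(t)$,
\[
h\,(b-B(t))-(a-A(t))^2=O(h^4).
\]
The coefficients of $1$, $h$ and $h^2$ give, in turn, $a(\xi)=A(t)$, $b(\xi)=B(t)$ and $Q(dx)=0$ at $\xi$. Using also the symmetric argument, we find that for generic $t$
\begin{equation}\label{pole}
\begin{aligned}
\xi\in U_t\setminus V_t&\ \Longrightarrow\ C\text{ is null and }x(\xi)=x_f(t),\\
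\xi\in V_t\setminus U_t&\ \Longrightarrow\ C\text{ is null and }y(\xi)=x_g(t).
\end{aligned}
\end{equation}
If $U_t=V_t$ for infinitely many $t$, then $u$ and $v$ are rational functions of each other, by (C). In that case
\begin{equation}\label{mob}
v=\varphi(u)\text{ for a M\"obius map }\varphi,\quad\text{and }G(t)=\varphi(F(t))\text{ for those }t.
\end{equation}

If $C$ is not null, then $U_t=V_t$ for all generic $t$, by \eqref{pole}. By \eqref{mob} and continuity, $G=\varphi(F)$ on $E$, and Lemma \ref{L2} completes the proof. From now on $C$ is null. Lemma \ref{L1} then applies on a small disc in $\widetilde C$, and its conclusions extend to $\widetilde C$ by analytic continuation.

\smallskip
\emph{Step 3: the case where $p=d^2a/du^2$ is not constant.}
Here $v$ is an affine function of $u$. This function sends $F(s_i)$ to $G(s_i)$, so it is real and increasing, and we normalize so that $v=u$. We claim that $F=G$.

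Otherwise $F\neq G$ on an open interval $E'$ of generic points. For $t\in E'$ the fibres $U_t$ and $V_t$ are disjoint. By \eqref{pole} and (C), $x$ and $y$ are rational functions of $u$, with $x(F(t))=x_f(t)$ and $y(G(t))=x_g(t)$ on $E'$. Consider the symmetric rational function
\[
K(u,u^*)=k(x(u),x(u^*))=k(y(u),y(u^*)).
\]
It is not constant, because $12K(u,u)=p^2$ by \eqref{diag}. Put $\psi=G\circ F^{-1}$. Then \eqref{Rt} says that $K(\cdot,u)=K(\cdot,\psi(u))$ for $u\in F(E')$.

Choose $u_0$ such that $r=K(u_0,\cdot)$ is a nonconstant rational function. The map $\psi$ is continuous and strictly increasing, and $r\circ\psi=r$ on $F(E')$. Inverting $r$ locally shows that $\psi$ is analytic, with $\psi'>0$, on a subinterval. There $K(\psi(u),\psi(u^*))=K(u,u^*)$. Lemma \ref{L1}, applied to the arcs $x(u)$ and $x(\psi(u))$, shows that $\psi$ is affine on this subinterval. So $r$ is invariant under an increasing affine map other than the identity. Such a map has infinite orbits, which forces $r$ to be constant. This contradiction proves the claim.

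\smallskip
\emph{Step 4: the case where $p=\lambda$ is constant.}
Now $x=(u,a(u),b(u))$ and $y=(v,\tilde a(v),\tilde b(v))$ are polynomial, with $a''=\lambda$ and $\tilde a''=\epsilon\lambda$ for some $\epsilon\in\{1,-1\}$. Their coefficients are real, since $C$ passes through the $z(s_i)$. Put
\[
\alpha=A-a(F),\qquad\beta=B-b(F)-2a'(F)\alpha,\qquad w=\frac1{u-F(t)},
\]
and define $\tilde\alpha,\tilde\beta,\tilde w$ in the same way from $g$ and $y$. Expanding \eqref{Rt} with $b'=(a')^2$ gives
\begin{equation}\label{quartic}
R_t-\frac{\lambda^2}{12}=\lambda\alpha w^2-\beta w^3-\alpha^2w^4
=\epsilon\lambda\tilde\alpha\tilde w^2-\tilde\beta\tilde w^3-\tilde\alpha^2\tilde w^4,
\end{equation}
with the coefficients evaluated at $t$.

Let $O$ be the set of $t$ for which $R_t$ is nonconstant. By \eqref{quartic},
\[
O=\{(\alpha,\beta)\ne(0,0)\}=\{(\tilde\alpha,\tilde\beta)\ne(0,0)\}.
\]
So $O$ is open, and $t\notin O$ exactly when $x_f(t)=x(F(t))$. In particular, no $s_i$ belongs to $O$. Almost everywhere,
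\begin{equation}\label{alpha}
\alpha'=f\,(f-a'(F)),\qquad\tilde\alpha'=g\,(g-\tilde a'(G)).
\end{equation}
An absolutely continuous function has derivative zero a.e.\ on its zero set. Hence
\begin{equation}\label{off}
f=a'(F)\quad\text{and}\quad g=\tilde a'(G)\quad\text{a.e.\ on }E\setminus O.
\end{equation}
On any interval disjoint from $O$, these linear differential equations give $f\propto e^{\lambda t}$ and $g\propto e^{\epsilon\lambda t}$. We are therefore done if $O$ is empty.

Suppose that $O$ is not empty. For $t\in O$, \eqref{quartic} shows that the set of poles of $R_t$ equals both $U_t$ and $V_t$. By \eqref{mob}, $v=\varphi(u)$, and $G=\varphi(F)$ on $O$ and at the $s_i$.

We show that $\varphi$ is affine. If not, let $u_\infty\in\C$ be its pole. For $t\in O$ we have $F(t)\neq u_\infty$, and $\tilde w$ is a nonzero multiple of $w-w_0$, where $w_0=1/(u_\infty-F(t))$. The nonzero polynomial in $w$ in \eqref{quartic} is then divisible by $w^2(w-w_0)^2$, so it equals $-\alpha^2w^2(w-w_0)^2$. Thus
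\[
0\neq\alpha(t)=-\lambda\,(F(t)-u_\infty)^2,\qquad t\in O.
\]
At a boundary point $t_0\in E$ of $O$ we have $\alpha(t_0)=0$, and so $F(t_0)=u_\infty$. Then $G=\varphi(F)$ is unbounded on $O$ near $t_0$, which is impossible.

We can now normalize so that $v=u$. Then $F=G$ on $O$ and at the $s_i$, and \eqref{quartic} gives $\lambda\alpha=\epsilon\lambda\tilde\alpha$ on $O$. We claim that the polynomials $a'$ and $\tilde a'$ coincide.

First suppose that $O$ does not meet $(s_1,s_3)$. On this interval $f\propto e^{\lambda t}$ and $g\propto e^{\epsilon\lambda t}$. Rolle's theorem, applied to $F-G$, gives $f=g$ at two points. Hence $f=g$ and $F=G$ on $(s_1,s_3)$, and the claim follows from \eqref{off}.

Otherwise $O$ has a component $(t_1,t_2)\subset(s_1,s_3)$. Both $x_f(t_1)$ and $x_f(t_2)$ lie on the curve $x(u)$, so $IV_f(t_1,t_2)=\lambda^2/48$. By \eqref{quant}, $f$ is constant on $(t_1,t_2)$ if and only if $\lambda=0$. If $\lambda=0$, then the curve $x(u)$ is a straight line and $x_f([t_1,t_2])$ is a segment joining two of its points, contrary to $(t_1,t_2)\subseteq O$. Thus $\lambda\ne0$, $f$ is not constant on $(t_1,t_2)$, and $\alpha=\epsilon\tilde\alpha$ there. By \eqref{alpha},
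\[
f-a'(F)=\epsilon\,(f-\tilde a'(F))\quad\text{a.e.\ on }(t_1,t_2).
\]
If $\epsilon=-1$, then $2f=a'(F)+\tilde a'(F)$ is constant, a contradiction. So $\epsilon=1$, and the claim follows.

By the claim and \eqref{off}, $(F-G)'=\lambda(F-G)$ a.e.\ outside $O$. The same equation holds on $O$, where $F=G$. Since $F(s_1)=G(s_1)$, we conclude that $F=G$ on $E$.
\end{proof}

\begin{remark}
The conclusion of Theorem \ref{T1} also holds if $IV_f(s,t)=IV_g(s,t)$ is known only for $|s-t|<\delta$, for some $\delta>0$. Indeed, the theorem applies to the conditional densities on each short subinterval. The two alternatives exclude each other on every subinterval, so the same one holds, with the same constants, on overlapping subintervals.
\end{remark}

\subsection{\bf Characterization of the Exponential Distribution}

For a constant interval varextropy, the number of truncation points can be made optimal.

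\begin{theorem}\label{T2}
Let $f\in\mathcal F(E)$ and $\lambda\geq0$. Suppose that $IV(s,t)=\lambda^2/48$ for three points $s\in E$ and all $t\in E\setminus\{s\}$. Then $f\propto e^{\lambda t}$ or $f\propto e^{-\lambda t}$. In particular, if $E=(0,\infty)$, then $\lambda>0$ and $X\sim Exp(\lambda)$. Three points cannot be replaced by two.
\end{theorem}

\begin{proof}
Let $u_1,u_2,u_3$ be the values of $F$ at the three points. Let $a$ and $b$ be primitives of $I$ and $I^2$, and put $\mu_i(u)=(a(u)-a(u_i))/(u-u_i)$. By \eqref{quant}, the hypothesis reads
\[
b(u)-b(u_i)-(u-u_i)\mu_i(u)^2=\lambda^2(u-u_i)^3/12.
\]
Differentiating, and using $(u-u_i)\mu_i'=I-\mu_i$, we get $(I-\mu_i)^2=\lambda^2(u-u_i)^2/4$ a.e. Hence, with signs that may depend on $u$,
\[
(\mu_i')^2=\lambda^2/4,\qquad \mu_1-\mu_2=\pm\tfrac\lambda2(u-u_1)\pm\tfrac\lambda2(u-u_2)\quad\text{a.e.}
\]
Multiply the second equation by $(u-u_1)(u-u_2)$. The coefficient of $a(u)$ becomes $u_1-u_2\neq0$, so $a(u)$ equals one of four fixed polynomials at almost every $u$. Being continuous, $a$ is piecewise polynomial with finitely many pieces.

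On each piece, the first equation shows that every $\mu_i$ is affine. So $a$ agrees on that piece with a polynomial of degree at most two through the three points $(u_i,a(u_i))$, with second derivative $\pm\lambda$. There is only one such polynomial. Therefore $f=\pm\lambda F+\text{const}$ on $E$ with a fixed sign, which gives the result. The last assertion is Example \ref{E2}.
\end{proof}

\subsection{\bf Sharp Bounds and Stability}

We next describe the densities whose interval varextropy is nearly constant. Part (i) below is a version, with the exact constant, of the description of Lipschitz functions by mean oscillation due to \citet{Campanato}.

\begin{theorem}\label{T3}
Let $f\in\mathcal F(E)$ and $0\le\lambda_1\le\lambda_2<\infty$.
\begin{enumerate}
\item[(i)] We have $48\,IV\le\lambda_2^2$ on all intervals if and only if $\log f$ has a $\lambda_2$-Lipschitz version.
\item[(ii)] Let $\lambda_2<2\lambda_1$. Then $\lambda_1^2\le48\,IV\le\lambda_2^2$ on all intervals if and only if $\log f$ has a monotone Lipschitz version with $\lambda_1\le|(\log f)'|\le\lambda_2$ a.e. This equivalence can fail when $\lambda_2=2\lambda_1$.
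\end{enumerate}
\end{theorem}

\begin{proof}
If $I$ is $\lambda_2$-Lipschitz, then $f=I(F)$ is continuous. It is therefore locally Lipschitz, with $|f'|\le\lambda_2f$, and it has no zero by Gronwall's inequality. In this case, and also when $\log f$ is Lipschitz, $F$ is a $C^1$ diffeomorphism and $(\log f)'=I'(F)$ a.e. So it suffices to prove both parts with $I$ in place of $\log f$.

For independent copies $U,U'$ we have $\Var I(U)=\frac12\mathbb E(I(U)-I(U'))^2$. Together with \eqref{quant}, this gives both ``if'' statements.

Conversely, suppose that $48\,IV\le\lambda_2^2$. Then the standard deviation of $I$ over any interval of length $L$ is at most $\lambda_2L/\sqrt{12}$. By Minkowski's inequality, the same bound holds for convolutions of $I$ with smooth probability densities of small support, wherever they are defined. Letting $L\to0$ bounds their derivatives by $\lambda_2$. Passing to the limit shows that $I$ has a $\lambda_2$-Lipschitz version. This proves (i).

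Suppose also that $48\,IV\ge\lambda_1^2$. Shrinking intervals to a point of differentiability gives $|I'|\geq\lambda_1$ a.e. It remains to show that $I$ is injective. If $I(u_1)=I(u_2)$ with $L=u_2-u_1>0$, then $I$ defines a $\lambda_2$-Lipschitz function on a circle of length $L$. By the intermediate value theorem, it takes the same value $c$ at two antipodal points. The distance from a uniform point to this pair is uniform on $(0,L/4)$. Hence
\[
\Var I(U)\le\mathbb E(I(U)-c)^2\le\lambda_2^2L^2/48.
\]
By \eqref{quant}, $\lambda_1^2\le\lambda_2^2/4$, a contradiction. The last assertion is Example \ref{E3}.
\end{proof}

\begin{remark}
Let $E=(0,\infty)$ and $\lambda>0$, and suppose that $|48\,IV/\lambda^2-1|\le\varepsilon<3/5$ on all intervals. By Theorem \ref{T3} and integrability, $f$ is decreasing and $-f'/f$ lies between $\lambda\sqrt{1-\varepsilon}$ and $\lambda\sqrt{1+\varepsilon}$. Integrating over $(t,\infty)$ gives the same bounds for the hazard rate. Exponential distributions attain both bounds. The case $\varepsilon=0$ is the characterization of \citet{Zamini}.
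\end{remark}

\section{\bf An Estimator for the Interval Varextropy}\label{section3}

Let $X_1,X_2,\dots$ be independent with density $f$. Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of the first $n$, and $F_n$ their empirical distribution function. For $r=1,2$, define the random measures
\[
\nu_{n,r}=\frac1{2(n-m)}\sum_{j=1}^{n-m}\Big(\frac{m}{(n+1)(X_{j+m:n}-X_{j:n})}\Big)^r\big(\delta_{X_{j:n}}+\delta_{X_{j+m:n}}\big).
\]
The spacing estimator of \citet{Zamini} is
\[
IV_{mn}(t_1,t_2)=\frac{\nu_{n,2}([t_1,t_2])}{4(F_n(t_2)-F_n(t_1))^3}-\frac{\nu_{n,1}([t_1,t_2])^2}{4(F_n(t_2)-F_n(t_1))^4}.
\]
Using a theorem of \citet{vanEs}, they proved its a.s.\ consistency on a fixed interval when $f$ is bounded, $m/\log n\to\infty$ and $m/n\to0$. The results of Section \ref{section2} involve infinitely many intervals and allow unbounded densities. The following theorem gives uniform convergence, and it removes both the boundedness and the logarithmic condition. Strong laws for logarithms of high order spacings are given by \citet{Ekstrom}. Our truncation along geometric subsequences follows \citet{Etemadi}.

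\begin{theorem}\label{T4}
Let $f$ be any density on $\R$ with $\int f^3<\infty$. If $m=m_n\to\infty$ and $m/n\to0$, then for every $\delta>0$
\[
\sup_{F(t_2)-F(t_1)\ge\delta}|IV_{mn}(t_1,t_2)-IV(t_1,t_2)|\to0\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Fix $r\in\{1,2\}$, so that $\int f^{r+1}<\infty$. We first prove that
\begin{equation}\label{upper}
\limsup_n\nu_{n,r}(\R)\le\int f^{r+1}\quad\text{a.s.}
\end{equation}
For a finite set $\Pi=\{x_1<\dots<x_N\}$, put
\[
S_\ell(\Pi)=\sum_{j\le N-\ell}\Big(\frac{\ell}{x_{j+\ell}-x_j}\Big)^r.
\]
Adding a point cannot decrease $S_\ell$, since it cannot lengthen the $\ell$-spacing that starts at an existing point. For $m\geq\ell$, each $m$-spacing contains $q=\lfloor m/\ell\rfloor$ consecutive nonoverlapping $\ell$-spacings. Jensen's inequality therefore gives
\begin{equation}\label{jensen}
S_m(\Pi)\le\Big(\frac m{q\ell}\Big)^rS_\ell(\Pi).
\end{equation}

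Fix $\ell\ge13$ and $\rho>1$, and let $\theta$ run through $\rho,\rho^2,\dots$. Let $(N_\theta)$ be a unit rate Poisson counting process independent of the sample. Then $\Pi_\theta=\{X_1,\dots,X_{N_\theta}\}$ is a Poisson process with intensity $\theta f$. Let $\Pi'_\theta$ be its restriction to $\{f^r\le\theta\}$, and put $f_\theta=f\mathbf 1_{\{f^r\le\theta\}}$. Summing geometric series gives
\begin{equation}\label{sums}
\sum_\theta\theta\int_{\{f^r>\theta\}}f+\sum_\theta\frac1\theta\int f_\theta^{2r+1}\le\frac{2\rho}{\rho-1}\int f^{r+1}<\infty.
\end{equation}
By the first sum and the Borel--Cantelli lemma, a.s.\ $\Pi_\theta=\Pi_\theta'$ for all large $\theta$.

Let $F_\theta(x)=\int_{-\infty}^xf_\theta$. The map $\theta F_\theta$ sends $\Pi'_\theta$ to a unit rate Poisson process on an interval, which we extend to a unit rate process $(\tau_j)$ on $\R$. Put $\psi_\theta=f_\theta^r\circ F_\theta^{-1}$ on $(0,F_\theta(\infty))$, and $\psi_\theta=0$ elsewhere. By H\"older's inequality,
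\[
\Big(\int_x^{x'}f_\theta\Big)^{r+1}\le(x'-x)^r\int_x^{x'}f_\theta^{r+1}.
\]
Applying this to each $\ell$-spacing gives
\[
\frac{S_\ell(\Pi'_\theta)}{\theta^{r+1}}\le Y_\theta:=\int\psi_\theta(u)H(\theta u)\,du,\qquad
H(y)=\sum_{j:\ \tau_j\le y<\tau_{j+\ell}}\frac{\ell^r}{(\tau_{j+\ell}-\tau_j)^{r+1}}.
\]
The process $H$ is stationary, and its defining sum has $\ell$ terms. Let $\Gamma_\ell$ be a standard gamma variable with shape $\ell$. The Campbell--Mecke formula gives
\[
\mathbb EH(0)=\gamma_\ell:=\ell^r\,\mathbb E\Gamma_\ell^{-r}=\frac{\ell^r\,\Gamma(\ell-r)}{\Gamma(\ell)},\qquad
\mathbb EH(0)^4\le\ell^{4r+3}\,\mathbb E\Gamma_\ell^{-4r-3}<\infty.
\]

The value of $H$ at a point depends only on the $\ell$ nearest $\tau_j$ on each side. Multiply each of $H(0)$ and $H(y)$ by the indicator that these $\tau_j$ lie within distance $|y|/2$ of the point in question. The two products are independent. By the fourth moment bound, they differ from $H(0)$ and $H(y)$ in $L^2$ by an amount exponentially small in $|y|$. So the covariance function of $H$ is integrable, and
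\[
\Var Y_\theta\le\frac{C_\ell}\theta\int\psi_\theta^2=\frac{C_\ell}\theta\int f_\theta^{2r+1}.
\]
By \eqref{sums}, $Y_\theta-\mathbb EY_\theta\to0$ a.s. Also $\mathbb EY_\theta\le\gamma_\ell\int f^{r+1}$.

Given $n$, choose $\theta\in[\rho n,\rho^2n)$. Almost surely $N_\theta\ge n$ for all large $n$. The monotonicity of $S_\ell$, together with \eqref{jensen} and $m\to\infty$, gives
\[
\limsup_n\nu_{n,r}(\R)\le\rho^{2r+2}\gamma_\ell\int f^{r+1}\quad\text{a.s.}
\]
Letting $\rho\downarrow1$ and $\ell\to\infty$ along sequences proves \eqref{upper}.

For the lower bound, let $D$ be a dyadic interval containing $N_D>m$ of the first $n$ observations. It contains $N_D-m$ of the $m$-spacings, and their total length is at most $m|D|$. By Jensen's inequality,
\[
\nu_{n,r}(D)\ge\frac{(N_D-m)^{r+1}}{(n-m)(n+1)^r|D|^r}.
\]
Since $m/n\to0$, a.s.\ $\liminf\nu_{n,r}(D)\ge(\int_Df)^{r+1}/|D|^r$ for every dyadic $D$. Sum over the dyadic intervals of a given length inside a half-line $L$, and let that length tend to zero. Lebesgue's differentiation theorem and Fatou's lemma give $\liminf\nu_{n,r}(L)\ge\int_Lf^{r+1}$.

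The same inequality holds for the complement of $L$. With \eqref{upper}, this shows that a.s.\ $\nu_{n,r}(L)\to\int_Lf^{r+1}$ for every half-line and for $\R$. The limit measure has no atoms, so by P\'olya's theorem the convergence is uniform over all intervals. The Glivenko--Cantelli theorem, applied to the denominators of $IV_{mn}$, completes the proof.
\end{proof}

\section{\bf Concluding Remarks}\label{section4}

The interval varextropy identifies every positive density for which it is finite, apart from the reflection of a truncated exponential density. The exponential characterization is one case of this. It needs exactly three truncation points in $E$, and it is stable with optimal constants. When the varextropy is finite, the function $IV$ can be estimated uniformly over intervals whose probability is bounded away from zero.

The size of $T$ in Theorem \ref{T1} comes from a general B\'ezout bound, and we do not claim that it is optimal. The smallest admissible size lies between $3$ and $3\cdot6^6+1$. We leave open whether three points suffice for every distribution.

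\end{document}
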